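# Beyond Double Thresholds: A Staircase Characterization of Optimal Status Updates with I.I.D. Expiration Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor produces samples with i.i.d. lifetimes in $\{1,\dots,K\}$ and pays for each transmission over a memoryless erasure channel with acknowledgments. Ahmed, Ghosh, Wang and Shroff describe the optimal schedule by a threshold on the receiver's timer that is nondecreasing in the sender's stored lifetime. We determine which threshold curves actually occur. We (i) prove, for all parameters, that the curve is a *staircase*, rising by zero or one at each step; (ii) prove that each of the $2^K$ staircases is optimal for some lifetime law and cost whenever the loss probability satisfies $0<q\le 1/(20K)$, and that this fails for $q\ge 1/(K-1)$; (iii) show that the constant lifetime $K$ minimizes the top threshold; and (iv) give explicit thresholds for random lifetimes, accurate to one slot in two regimes. The first covers every law, provided that $0<q\le 1/(K+1)$ and a delivery costs less on average than one slot's reward. The second covers every fixed lossy channel and cost as $K\to\infty$, for laws with enough mass near $K$ and sufficiently long stored lifetimes.

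## I. Introduction

A remote controller can often work with an old measurement for some time. The measurement then ceases to be useful, and the length of this period varies from sample to sample. Timestamp metrics such as the *Age of Information* (AoI) [2] do not record this variation. Ahmed, Ghosh, Wang and Shroff [1] therefore attach an expiration time to each sample and treat it as a coupon to be shipped over a lossy link. Early shipping leaves time for retries, while late shipping may catch a better coupon.

Their main structural result [1, Theorem 2] is a *double threshold*. The sender transmits when the receiver's remaining lifetime $T_r$ is at most $\theta(T_s)$, and $\theta$ is nondecreasing in the stored lifetime $T_s$. They compute the threshold for constant lifetimes and turn to learning for random ones. This leaves a basic question: *which nondecreasing curves can be optimal, and which one belongs to a given lifetime law?*

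Monotone switching curves also arise in other two-timer models. Sun et al. [3] compute them for linear AoI with buffered Bernoulli arrivals and a reliable channel. Soleymani, Assaad and Baras [4] obtain one for a sense-or-communicate problem, using a marginal-dominance inequality analogous to the first assertion of our Lemma 1(b). Banerjee and Ulukus [5] prove threshold properties for sampling and retransmission with feedback. Unit bounds on the sensitivity of an optimal action are known in inventory control [6] and adaptive modulation [7], where they come from $L^\natural$-convexity. Our unit bound comes instead from the all-or-nothing reward of an expiring sample.

**Table I.** Results for the expiring-coupon model.

| Question | In [1] | Here |
|---|---|---|
| Increments of $\theta$ | nonnegative | zero or one |
| Candidate curves | $4^{K-o(K)}$ | $2^K$ |
| Do all candidates occur? | not addressed | yes, as the parameters vary |
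| Explicit threshold | constant lifetimes | random lifetimes, to one slot in two regimes |

**Section II** recalls the model and reduces its Bellman equation to a recursion for the value of a delivery. **Section III** states the results, and **Section IV** works out uniform lifetimes. The proofs are in the appendices.

### Main Contributions

**C1.** For every lifetime law, channel and cost, $\theta(y)\le\theta(y+1)\le\theta(y)+1$ (Theorem 1). The upper bound is new. Our proof also closes a gap in the earlier proof of the lower bound (Remark 1).

**C2.** Every staircase is optimal for some law and cost if $0<q\le1/(20K)$, and the order $1/K$ is sharp. Hence no further restriction on $\theta$ holds for all parameters. For any fixed $q\in(0,1)$ and any $K$, at most a fraction $15e^{-1/(40q)}$ of the staircases fail to occur (Theorem 3).

**C3.** The constant-lifetime threshold of [1] is a tight lower bound on $\theta(K)$ over all lifetime laws (Theorem 2).

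**C4.** For random lifetimes we give explicit thresholds, accurate to one slot in the two regimes described in the abstract (Theorem 4).

## II. Coupon Model and MDP Formulation

### A. MDP Components

We use the Markov decision process (MDP) of [1] unchanged. Its parameters are a reward $r>0$, a cost $c>0$, a success probability $p\in(0,1]$, and a law $p_T$ on $\{1,\dots,K\}$ with distribution function $F$. Lifetimes and channel outcomes are all independent. Write
$$q=1-p,\qquad \kappa=c/p,\qquad x^-=\max\{x-1,0\},$$
and take $0^0=1$. The number $\kappa$ is the expected cost of one delivery.

*State and Action.* The state is $(T_r,T_s)=(x,y)$, with $0\le x\le K$ and $1\le y\le K$. The sender observes it and either transmits or stays silent.

*Transitions.* The stored lifetime becomes $Y'=\max\{y-1,T\}$, where $T\sim p_T$. The receiver's timer becomes $y$ after a successful transmission and $x^-$ otherwise.

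*Reward and Objective.* A slot earns $r$ if the receiver's new timer is positive, and each attempt costs $c$. We maximize the long-run average net reward.

*Bellman Equation.* With $W(u,y)=r\mathbf 1\{u>0\}+\mathbb E V(u,Y')$, the optimality equation is
$$\rho+V(x,y)=\max\bigl\{W(x^-,y),\;-c+pW(y,y)+qW(x^-,y)\bigr\}.\tag{1}$$
It has a solution, and for $p<1$ the bias $V$ is unique up to a constant (Lemma 2). For $p=1$ our statements apply to every solution. Let $\Delta Q(x,y)$ be the second entry of the maximum minus the first. As in [1], *the optimal policy* is the one that transmits exactly when $\Delta Q>0$.

### B. The Value of a Delivery

For $0\le u\le K$ and $1\le y\le K$, define
$$G(u,y)=W(y,y)-W(u,y),\qquad \phi(g)=\min\{g,\;qg+c\}.$$
The function $\phi$ is concave. It is the identity up to $\kappa$ and has slope $q$ afterwards. Equation (1) gives
$$\Delta Q(x,y)=p\,[G(x^-,y)-\kappa],\qquad \rho+V(x,y)=W(y,y)-\phi(G(x^-,y)).\tag{2}$$
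Substituting the second identity into the definition of $G$ eliminates $\rho$ and $V$:
$$G(u,y)=r\mathbf 1\{u=0\}+\mathbb E\,\phi(G(u^-,Y'))-b(y),\qquad b(y):=\mathbb E\,\phi(G(y-1,Y')).\tag{3}$$
Note that $G(y,y)=0$.

## III. Optimal Scheduling Policy

We first find the shape of the optimal policy, then show that this description is complete, and finally compute the thresholds.

For $0\le v<K$, let $D(v,y)=G(v,y)-G(v+1,y)$. This is the value of one more slot of validity at the receiver.

**Lemma 1.**

(a) $rq^v\le D(v,y)\le r$.

(b) $G(u,y)$ is nondecreasing in $y$, and $D(v,y)$ is nonincreasing in $y$.

(c) $G(u+1,y+1)\le\phi(G(u,y))\le G(u,y)$ for $0\le u\le y<K$.

*Proof.* See Appendix A.

By (b), lifetime at the sender is a substitute for lifetime at the receiver. By (c), an extension of a given length is worth no more when it starts later.

**Definition 1.** A *staircase* is a function $s$ on $\{0,\dots,K\}$ with $s(0)=0$ and $s(y)-s(y-1)\in\{0,1\}$ for $1\le y\le K$.

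**Theorem 1 (Staircase structure).** For all $p_T$, $p\in(0,1]$ and $c,r>0$, there is a staircase $\theta$ such that the optimal policy transmits if and only if
$$\max\{T_r,1\}\le\theta(T_s).$$

*Proof.* See Appendix A.

Here $\theta(y)=0$ means that a sample with remaining lifetime $y$ is never sent. Positive values of $\theta$ agree with the thresholds of [1]. The nondecreasing curves with $0\le\theta(y)\le y$ are counted by the Catalan number $C_{K+1}$, whereas there are only $2^K$ staircases. For $K=20$, these counts are about $2.4\times10^{10}$ and $10^6$.

**Remark 1 (The earlier proof).** The proof that $\theta$ is nondecreasing in [1, Appendix C] needs one increment of $V$ to dominate another. It appeals to coordinatewise monotonicity, which shows only that both increments are nonnegative. Our proofs use no result of [1].

**Remark 2 (Hard expiry matters).** Suppose that a slot instead earns the value of the receiver's new timer. Then $y-u$ replaces $r\mathbf 1\{u=0\}$ in (3). For $K=2$, $T\equiv1$ and $\kappa=3/2$, we get $G(0,1)=1$, $G(1,2)=2$ and $G(0,2)=3$. The threshold jumps from $0$ to $2$.

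The next result identifies two extremal laws. The constant-lifetime threshold of [1, Theorem 4] is
$$\theta_{\rm const}=\max\{t\in\{1,\dots,K\}:(K-t+1)q^{t-1}>\kappa/r\},\qquad\max\varnothing=0.$$

**Theorem 2 (Global structure).** For all parameters:

(i) $\theta(y)\le(y-\lfloor\kappa/r\rfloor)^+$, with equality if $T\equiv1$ and $p<1$.

(ii) $\theta(K)\ge\theta_{\rm const}$, with equality if $T\equiv K$.

(iii) Under the optimal policy, a failed attempt made at $T_r\ge2$ is followed by another attempt in the next slot. If $c<pr$, this holds for every failed attempt.

*Proof.* See Appendix B.

### A. Which Staircases Occur

Fix $r$ and $q\in(0,1)$. Call a staircase $s$ *realizable at $q$* if some $(p_T,c)$ gives $\theta=s$ and $\Delta Q\ne0$ in every state. By Lemma 2, the same then holds in a neighborhood of $(p_T,c)$, so the law can be taken to have full support.

**Theorem 3 (Converse).** A staircase $s$ is realizable at $q\in(0,1)$ whenever
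$$\Lambda:=\sum_{y=1}^K q^{\max\{s(y),1\}}\le\frac1{20}.$$
Moreover:

(i) If $q\le1/(20K)$, all $2^K$ staircases are realizable at $q$.

(ii) For every $K$ and $q$, the fraction of staircases not realizable at $q$ is at most $15e^{-1/(40q)}$.

(iii) If $K\ge3$ and $q\ge1/(K-1)$, the staircase $s(y)=\min\{y,1\}$ is not realizable at $q$.

*Proof.* See Appendix D.

Together, Theorems 1 and 3 show that **a policy is the optimal policy of some instance if and only if it is a staircase policy.**

### B. Explicit Thresholds for Random Lifetimes

Let $0<p<1$. Suppose that the sender holds lifetime $y$ and transmits until it succeeds. Let $Z$ be the lifetime delivered. Formally, $Z=Y_N$, where $(Y_j)$ is the stored-lifetime chain started at $y$, and $N$ is independent with $\mathbb P(N=j)=pq^j$ for $j\ge0$. Thus
$$\mathbb P_y(Z\le w)=\sum_{j\ge(y-w)^+}pq^j\prod_{i=0}^{j-1}F(w+i).$$
With $T\sim p_T$ independent of $Z$, define
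$$\beta_-(y)=\frac{\kappa}{rK}\,\mathbb E_y(T-Z+1)^+,\qquad \beta_+(y)=q^y+\frac\kappa r\,\mathbb P_y(T\ge Z).$$
Also set $\eta=\prod_{w=1}^{K-1}F(w)$ and $L=\min\{K,1/\eta\}$, with $1/0=\infty$. None of these quantities involves the value function.

**Theorem 4 (Explicit thresholds).** Let $0<p<1$.

(i) If $c<pr$, then for every law and every $y$,
$$0\le\theta(y)-\lceil\log_q\beta_+(y)\rceil\le\lceil\log_{1/q}(1+L)\rceil .$$
The right side equals $1$ if $q\le1/(1+L)$, and in particular if $q\le1/(K+1)$.

(ii) Fix $p,c,r$ and $\delta$ with $(1-pr/c)^+<\delta\le1$. Let $K\to\infty$ along laws such that $p_T(K)\ge e^{-o(K)}$ and
$$\liminf_{K\to\infty}\mathbb P(T>(1-\epsilon)K)>0\quad\text{for every }\epsilon>0.$$
Then, uniformly over $\delta K\le y\le K$,
$$\log_q\beta_-(y)-o(1)\le\theta(y)<\log_q\beta_-(y)+1.$$
In particular, for large $K$, $\theta(y)$ equals $\lceil\log_q\beta_-(y)\rceil$ or is one less.

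*Proof.* See Appendix E.

These formulas have a simple reading. Starting a burst of attempts one slot earlier avoids an expected outage loss of $rq^u$, where $u=T_r^-$. Waiting instead gives the sender one more arrival to choose from, and $r\beta_\pm(y)$ estimates the value of that arrival. The comparison is in the spirit of the one-step look-ahead rule for monotone stopping problems [8].

## IV. A Worked Example

The experiments in [1] use lifetimes uniform on $\{1,\dots,K\}$. This family satisfies the hypotheses of Theorem 4(ii), and
$$\beta_-(y)=\frac{\kappa}{2rK^2}\,\mathbb E_y[(K-Z+1)(K-Z+2)].$$

Take $y=\lceil\alpha K\rceil$ with $(1-pr/c)^+<\alpha<1$. Then $Z/K$ converges in law to the maximum of $\alpha$ and $N$ independent uniform variables on $[0,1]$. This limit has distribution function $p/(1-qt)$ on $[\alpha,1]$, so
$$\beta_-(y)\to I(\alpha):=\frac cr\int_\alpha^1\frac{1-t}{1-qt}\,dt .$$
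If $\log_qI(\alpha)$ is not an integer, then $\theta(\lceil\alpha K\rceil)=\lceil\log_qI(\alpha)\rceil$ for all large $K$. For example, $p=c/r=\alpha=1/2$ gives $I=\frac12-\ln\frac32\approx0.095$, and the threshold is $4$.

At $y=K$, we have $K-Z\le N$, with equality with probability tending to one. Dominated convergence gives $\beta_-(K)\sim c/(rp^3K^2)$. Hence
$$\theta(K)=2\log_{1/q}K+O(1),\qquad\text{whereas}\qquad\theta_{\rm const}=\log_{1/q}K+O(1).$$
Uniform lifetimes thus asymptotically double the lead time for sending the best sample.

## V. Conclusion

With i.i.d. lifetimes, the optimal policies of the expiring-coupon model are exactly the staircase policies. In two regimes, explicit formulas locate the thresholds to one slot. We have not obtained an exact formula for all parameters. The best constant in Theorem 3(i) also remains open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

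**Step 1: Differences in the receiver's timer.** Put $d(v,z)=\phi(G(v,z))-\phi(G(v+1,z))$. Since $0^-=1^-=0$, subtracting two instances of (3) gives
$$D(0,y)=r,\qquad D(v,y)=\mathbb E\,d(v-1,Y')\quad(v\ge1).\tag{4}$$
The slopes of $\phi$ lie in $[q,1]$, so $qD\le d\le D$ wherever $D\ge0$. Induction on $v$ proves (a) and shows that $d\ge0$.

Consequently $0\le G(u,y)\le r(y-u)$ for $u\le y$, and $G(u,y)\le0$ for $u\ge y$. Also $G(0,y)\ge G(0,y)-G(1,y)=r$, $G(0,1)=r$, and $0\le b(y)\le rK$.

**Step 2: Monotonicity of $G$.** Use the same arrival $T$ in (3) at $y+1$ and at $y$. If $T\ge y$, both next lifetimes equal $T$. Otherwise they are $y$ and $y-1$, and both integrands defining $b$ vanish. Therefore
$$G(u,y+1)-G(u,y)=\sum_{z\ge y}p_T(z)\,d(y-1,z)+F(y-1)\bigl[\phi(G(u^-,y))-\phi(G(u^-,y-1))\bigr].$$
The last term is absent for $y=1$. Induction on $y$, simultaneously for all $u$, shows that the left side is nonnegative.

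**Step 3: Monotonicity of $D$ and $d$.** The function $D(0,\cdot)$ is constant. Suppose that $D(v,\cdot)$ is nonincreasing. We have $d(v,z)=\phi(g+h)-\phi(g)$ with $g=G(v+1,z)$ and $h=D(v,z)\ge0$. This expression is nondecreasing in $h$ and, by concavity, nonincreasing in $g$. By Step 2, $d(v,\cdot)$ is therefore nonincreasing. By (4), so is $D(v+1,\cdot)$. This proves (b).

**Step 4: The diagonal inequality.** By (4) and Step 3,
$$D(v+1,y+1)=\mathbb E\,d(v,\max\{y,T\})\le d(v,y).$$
Summing over $u\le v<y$ proves (c).

**Step 5: The staircase.** Let $\theta(y)$ be the least $u$ with $G(u,y)\le\kappa$, and set $\theta(0)=0$. Then $\theta(y)\le y$, so $\theta(1)\in\{0,1\}$. By (2) and (a), the policy transmits exactly when $x^-<\theta(y)$, that is, when $\max\{x,1\}\le\theta(y)$.

For $1\le y<K$, part (b) gives $\theta(y+1)\ge\theta(y)$. Part (c) gives $G(\theta(y)+1,y+1)\le\kappa$, so $\theta(y+1)\le\theta(y)+1$. ∎

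## Appendix B: Proof of Theorem 2

**(i) Upper bound.** If $G(u,y)>\kappa$, then $r(y-u)>\kappa$, which gives the bound.

Now let $T\equiv1$ and $p<1$. For $y\ge2$, (3) reads $G(u,y)=r\mathbf 1\{u=0\}+\phi(G(u^-,y-1))$. Hence $G(0,y)=ry$ for $y\le\lfloor\kappa/r\rfloor+1$. Since $\phi$ maps $(\kappa,\infty)$ into itself, $G(u,y)>\kappa$ whenever $y-u\ge\lfloor\kappa/r\rfloor+1$.

**(ii) Lower bound.** Let $\tau=\theta(K)$. For $v\ge\tau$, we have $G(v,z)\le\kappa$ for all $z$. Together with (4) and the monotonicity of $d$, this gives
$$d(v,\cdot)=D(v,\cdot)\quad(v\ge\tau),\qquad D(v+1,K)\ge d(v,K)\quad(0\le v\le K-2).\tag{5}$$
So $D(v,K)$ is nondecreasing for $v\ge\tau$. If $\tau<K$, then
$$\kappa\ge G(\tau,K)\ge(K-\tau)D(\tau,K)\ge(K-\tau)rq^\tau.\tag{6}$$
Since $(K-t+1)q^{t-1}$ is nonincreasing in $t$, we obtain $\theta_{\rm const}\le\tau$. For $\tau=K$ this is trivial.

If $T\equiv K$, then $D(v+1,K)=d(v,K)\le D(v,K)$, and $d(v,K)=qD(v,K)$ when $v+1<\tau$. For $\tau\ge1$ it follows that
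$$\kappa<G(\tau-1,K)\le(K-\tau+1)rq^{\tau-1}.$$
Thus $\tau\le\theta_{\rm const}$.

**(iii) Persistence.** If $2\le x\le\theta(y)$, then $1\le x-1\le\theta(y-1)\le\theta(Y')$. If $c<pr$, then $G(0,z)\ge r>\kappa$ for all $z$, so the policy also transmits whenever $T_r\le1$. ∎

## Appendix C: Auxiliary Lemmas

**Lemma 2 (Well-posedness).** Equation (1) has a solution. For $p<1$, $V$ is unique up to a constant, and $G$ is continuous in $(p_T,c)$.

*Proof.* We use two standard facts about finite MDPs [9, Ch. V]. If differences of optimal discounted values are bounded by $B$ uniformly in the discount factor, then (1) has a solution with $\max V-\min V\le B$. For any solution, $\rho$ is the optimal gain and every maximizing policy attains it.

Drive two copies of the system, started in different states, by the same actions, arrivals and channel outcomes. Their sender timers agree after $K$ slots, and their receiver timers agree after $2K$ slots. So we may take $B=2Kr$.

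Let $p<1$ and $p_T(z)>0$. Under every policy, the state $(0,z)$ is reachable from every state, through $K$ arrivals equal to $z$ and no deliveries. Let $V,V'$ be two solutions, and let $P$ be the transition matrix of a maximizing policy for $V$. Then $V-V'\le P(V-V')$. The set where $V-V'$ is largest is therefore closed under $P$ and contains $(0,z)$. By symmetry, $(0,z)$ also minimizes $V-V'$, so this difference is constant.

Finally, normalized solutions are uniformly bounded, and their limit points solve the limiting equation. Uniqueness then gives continuity. ∎

**Lemma 3 (Lower bounds).** For $2\le y\le K$ and $0\le u\le y$,
$$G(u,y)\ge r\mathbf 1\{u=0\}+F(y-1)\,\phi(G(u^-,y-1)).\tag{7}$$
For every $y$,
$$b(y)\ge\eta\min\{r,\kappa\}\,\mathbb P(T\ge y).\tag{8}$$

*Proof.* In (3), the integrand $\phi(G(u^-,Y'))-\phi(G(y-1,Y'))$ is nonnegative. Keeping only the event $T\le y-1$ gives (7).

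Now apply (7) with $u=y-1$, and use $\phi(g)\ge\min\{g,\kappa\}$ and $G(0,1)=r$. By induction,
$$\min\{G(y-1,y),\kappa\}\ge\min\{r,\kappa\}\prod_{w=1}^{y-1}F(w).$$
Since $b(y)\ge\mathbb P(T\ge y)\,\phi(G(y-1,y))$, (8) follows. ∎

**Lemma 4 (Linearization).** Let $0<p<1$ and $\beta(y)=\mathbb E_y\,b(Z)/r$. Then
$$G(u,y)-\kappa\le\frac rp\bigl(q^u-\beta(y)\bigr)\le\frac rp\,q^u-b(y).\tag{9}$$
Suppose that $\theta(K)\ge1$, and let $y_0$ be the least $y$ with $\theta(y)\ge1$. For $y\ge y_0$,
$$q^{\theta(y)}-q^{y-y_0}\le\beta(y)<q^{\theta(y)-1}.\tag{10}$$
If $c<pr$, the term $q^{y-y_0}$ can be omitted, so $\theta(y)=\lceil\log_q\beta(y)\rceil$ for all $y$.

*Proof.* Define the order-preserving $q$-contraction
$$(\mathcal Af)(u,y)=r\mathbf 1\{u=0\}+q\,\mathbb Ef(u^-,Y')-b(y).$$
Since $r\beta(y)=pb(y)+qr\,\mathbb E\beta(Y')$, its fixed point is $\hat\gamma(u,y)=\frac rp(q^u-\beta(y))$.

Put $\gamma=G-\kappa$. Because $\phi(G)-\kappa=\min\{\gamma,q\gamma\}$, (3) gives $\gamma\le\mathcal A\gamma$. Hence $\gamma\le\hat\gamma$. Together with $r\beta\ge pb$, this proves (9). Taking $u=\theta(y)-1$ proves the right inequality in (10).

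For the other direction, we verify $(\mathcal A\gamma^+)(u,y)\le\gamma^+(u,y)$ in two cases.

*Case 1: $\gamma(u^-,z)>0$ for all $z\ge\max\{y-1,1\}$.* Then $(\mathcal A\gamma^+)(u,y)=\gamma(u,y)$ by (3).

*Case 2: $u\ge1$ and Case 1 fails.* We claim that $\gamma^+(u-1,z)\le G(y-1,z)$ for all such $z$. For $u\ge y$ this follows from Lemma 1(a). For $u<y$, the failure of Case 1 means that $G(u-1,y-1)\le\kappa$. Lemma 1(b) then gives
$$G(u-1,z)-G(y-1,z)=\sum_{v=u-1}^{y-2}D(v,z)\le G(u-1,y-1)\le\kappa,$$
which proves the claim. Since $qg\le\phi(g)$ for $g\ge0$, we get $(\mathcal A\gamma^+)(u,y)\le0$.

If $c<pr$, Case 1 includes all states with $u=0$. Then $\mathcal A\gamma^+\le\gamma^+$ everywhere, so $\hat\gamma\le\gamma^+$.

In general, the two cases cover all states with $y>y_0$. Set
$$e(y)=\max_{u,\;z\ge y}\bigl(\hat\gamma(u,z)-\gamma^+(u,z)\bigr)^+.$$
Then $e(y_0)\le r/p$, and $e(y)\le q\,e(y-1)$ for $y>y_0$. Evaluating these bounds at $u=\theta(y)$, where $\gamma^+=0$, completes the proof. ∎

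## Appendix D: Proof of Theorem 3

If $s\equiv0$, any $\kappa>rK$ works. Otherwise let $m=\max\{y:s(y)=0\}<K$. The hypothesis gives $(m+1)q\le\Lambda\le1/20$. We will construct a law and a cost such that
$$G(s(y),y)<\kappa\quad\text{for all }y,\qquad G(s(y)-1,y)>\kappa\quad\text{for }y>m.\tag{11}$$
By Lemma 1(a), this gives $\theta=s$ without ties.

**Step 1: The law.** Call $y\in\{1,\dots,K\}$ *flat* if $s(y)=s(y-1)$. For $2\le y\le K$, let $y^*$ be the least flat index that is at least $\max\{y,m+2\}$. Define the law by
$$H(y):=\mathbb P(T\ge y)=3q^{s(y^*)},$$
with $H(y)=0$ if there is no such index, and $H(1)=1$.

For $y\ge2$, $H$ is nonincreasing and $H(y)\le3q^{\max\{s(y),1\}}$. So this is a probability law, and
$$\eta\ge1-\sum_{y\ge2}H(y)\ge1-3\Lambda\ge17/20.$$

**Step 2: The cost.** If $m=0$, take $\kappa=r/2$, so that $G(0,1)-\kappa=r/2$.

If $m\ge1$, then $r\le G(0,m)\le rm$ for every cost. By Lemma 2 and the intermediate value theorem, some $\kappa\in[3r/2,\,r(m+\frac12)]$ satisfies $G(0,m)=\kappa-r/2$. For this cost, (7) gives
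$$G(0,m+1)\ge r+(1-3q)(\kappa-r/2)\ge\kappa+r/2-3qmr.$$

In both cases,
$$r/2\le\kappa\le r(m+\tfrac12),\qquad G(0,m+1)-\kappa\ge r(\tfrac12-3\Lambda).\tag{12}$$

**Step 3: Silence above the staircase.** We prove the first inequality of (11) by induction on $y$.

If $y\le m$, then $G(0,y)\le G(0,m)<\kappa$.

If $y>m$ is not flat, Lemma 1(c) gives $G(s(y),y)\le G(s(y-1),y-1)<\kappa$. When $y=1$, use $G(1,1)=0$ instead.

If $y>m$ is flat, then $y\ge m+2$ and $H(y)=3q^{s(y)}$. By (8) and $p\ge19/20$,
$$b(y)\ge\frac{17}{20}\cdot\frac r2\cdot3q^{s(y)}>\frac rp\,q^{s(y)}.$$
Now (9) gives $G(s(y),y)<\kappa$.

**Step 4: Transmission below the staircase.** Fix $y>m$, and put $u=s(y)-1$ and $w_0=y-u$. Since $s(y)\le y-m$, we have $w_0\ge m+1$. For $0\le i\le u$, let $g_i=G(i,w_0+i)-\kappa$. By (12), $g_0\ge r(\frac12-3\Lambda)$.

Suppose that $g_{i-1}>0$. By (9) and (12),
$$\phi(\kappa+g_{i-1})=\kappa+qg_{i-1}\le\kappa+qr/p\le r(m+1).$$
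Hence (7) yields
$$g_i\ge qg_{i-1}-r(m+1)H(w_0+i).\tag{13}$$

We next bound $\Sigma=\sum_{i=1}^uq^{-i}H(w_0+i)$. For $w=w_0+i$, let $f(w)$ count the flat indices in $(w,y]$. Then $f(w)=y-w-s(y)+s(w)$, so $-i=1+f(w)-s(w)$. Each nonzero term of $\Sigma$ therefore equals
$$3q\cdot q^{f(w)}\cdot q^{s(w^*)-s(w)}.$$
The indices with a given value of $f$ form an interval in which only the first can be flat. Its nonflat members share the same $w^*$ and have distinct values of $s(w)$. The last factor thus sums to at most $1+1/p$ over the interval. Summing over the values of $f$ gives
$$\Sigma\le\frac{3q}p\Bigl(1+\frac1p\Bigr)\le6.5\,q.$$

Induction using (13) now shows that, for all $i\le u$,
$$q^{-i}g_i\ge r(\tfrac12-3\Lambda)-6.5\,r(m+1)q\ge r(\tfrac12-9.5\Lambda)>0.$$
Taking $i=u$ completes (11).

**Step 5: Assertions (i)–(iii).** Assertion (i) follows from $\Lambda\le Kq$.

For (ii), we may assume $q\le1/20$, since otherwise the bound exceeds one. Generate $s$ by independent fair increments, continued forever. Let $J_k$ count the indices $y\ge1$ with $s(y)=k$. These variables are independent and geometric, with
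$$\mathbb Ee^{J_0/2}=\frac1{2-\sqrt e},\qquad\mathbb Ee^{J_k/2}=\frac{\sqrt e}{2-\sqrt e}\quad(k\ge1).$$
Since $\Lambda\le qJ_0+\sum_{k\ge1}q^kJ_k$, Jensen's inequality gives
$$\mathbb Ee^{\Lambda/(2q)}\le\frac1{2-\sqrt e}\Bigl(\frac{\sqrt e}{2-\sqrt e}\Bigr)^{1/p}<15.$$
By Markov's inequality, $\mathbb P(\Lambda>1/20)\le15e^{-1/(40q)}$.

For (iii), $\theta(1)=1$ forces $\kappa<G(0,1)=r$. If also $\theta(K)=1$, then (6) gives $(K-1)q\le\kappa/r<1$. ∎

## Appendix E: Proof of Theorem 4

Write $\tau=\theta(K)$. Theorem 2(ii) gives $\tau\ge1$ whenever $\kappa<rK$. This holds in part (i), and for large $K$ in part (ii). By Lemma 4, the task is to estimate $\beta$.

**Step 1: A lower bound on $\beta$.** Consider $h(v)=\min\{G(v,K),\kappa\}$, so that $h(0)=\kappa$ and $h(K)=0$. Its decrement $h(v)-h(v+1)$ equals

- $0$ for $v<\tau-1$;
- $\kappa-G(\tau,K)\le d(\tau-1,K)$ for $v=\tau-1$;
- $D(v,K)$ for $v\ge\tau$.

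By (5), these decrements are nondecreasing. So $h$ is concave, and $h(v)\ge\kappa(K-v)/K$. For $v\le z$, Lemma 1(c) now gives
$$\phi(G(v,z))\ge h(v+K-z)\ge\kappa(z-v)/K.$$
Hence $b(w)\ge(\kappa/K)\,\mathbb E(T-w+1)^+$, and therefore
$$\beta(y)\ge\beta_-(y)\ge\frac{\kappa\,p_T(K)}{rK}.\tag{14}$$

**Step 2: Proof of (i).** Let $c<pr$. Lemma 4 gives $\beta(z)\ge q^{\theta(z)}\ge q^z$. By (9), for $z\ge w$,
$$\phi(G(w-1,z))\le\kappa+q\,[G(w-1,z)-\kappa]\le\kappa+\frac rp\bigl(q^w-q^{z+1}\bigr).$$
With $Y'=\max\{w-1,T\}$, it follows that
$$b(w)\le\kappa\,\mathbb P(T\ge w)+\frac rp\,\mathbb E\bigl[q^w-q^{Y'+1}\bigr].$$
Averaging over $w=Y_N$ produces a telescoping sum:
$$\beta(y)\le\frac\kappa r\,\mathbb P_y(T\ge Z)+\sum_{j\ge0}\mathbb E_y\bigl[q^{j+Y_j}-q^{j+1+Y_{j+1}}\bigr]=\beta_+(y).$$

Conversely, (8) and (14) give $(\kappa/r)\,\mathbb P_y(T\ge Z)\le L\beta(y)$. Since also $q^y\le\beta(y)$, we obtain
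$$\beta(y)\le\beta_+(y)\le(1+L)\beta(y).$$
Part (i) follows from $\theta(y)=\lceil\log_q\beta(y)\rceil$.

**Step 3: Marginal values for long lifetimes.** Assume the hypotheses of (ii). By (10) and (14), $q^{\tau-1}\ge e^{-o(K)}$, so $\tau=o(K)$.

Fix $\delta'$ with $(1-r/\kappa)^+<\delta'<\delta$. Take any $\epsilon\in(0,\delta')$ small enough that $\kappa(1-\delta')/(1-\epsilon)<r$, and put $n=\lceil\epsilon K\rceil$. By (4) and (5),
$$D(v,y)=\mathbb E_y\,D(\tau,Y_{v-\tau})\qquad(\tau\le v<K).$$

For $v,v'\ge\tau+n$, couple the chains representing $D(v,y)$ and $D(v',K)$ so that they share their last $n$ arrivals $T_1,\dots,T_n$. If $T_i\ge K-i$ for some $i$, that arrival lasts at least as long as anything stored before the shared arrivals, so the final states agree. The complementary event has probability at most
$$\mathbb P\bigl(T\le(1-\epsilon/2)K\bigr)^{n/2}=e^{-\Omega(K)}.$$
Since $0\le D\le r$, we get $D(v,y)\le D(v',K)+e^{-\Omega(K)}$.

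Average over $\tau+n\le v'<K$, and use $\sum_{v'}D(v',K)=G(\tau+n,K)\le\kappa$. For all $v\ge\tau+n$ and all $y$, this gives
$$D(v,y)\le D^*:=\frac{\kappa}{K-\tau-n}+e^{-\Omega(K)},\qquad KD^*\to\frac\kappa{1-\epsilon}.$$
Consequently
$$b(w)\le\mathbb E\,G(w-1,Y')\le D^*\,\mathbb E(T-w+1)^+\qquad(w>\tau+n).\tag{15}$$

**Step 4: The first positive threshold.** For large $K$ and $w\ge\delta'K$, (15) and the choice of $\epsilon$ give $b(w)\le r-a$ for a constant $a>0$. If also $w<y_0$, then (3) and Lemma 1(b) give
$$G(0,w)\ge r+\phi(G(0,w-1))-b(w)\ge G(0,w-1)+a.$$
Below $y_0$ we have $0\le G(0,\cdot)\le\kappa$, so there are at most $\kappa/a$ such indices. Hence $y_0\le\delta'K+O(1)$.

**Step 5: Proof of (ii).** Let $y\ge\delta K$, so that $y\ge y_0$ for large $K$. By (10) and (14), $\beta_-(y)<q^{\theta(y)-1}$. This is the asserted upper bound on $\theta(y)$.

For the lower bound, combine (10) and (15) with $Z\ge y-N$ and $b\le rK$:
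$$q^{\theta(y)}\le\frac{KD^*}\kappa\,\beta_-(y)+Kq^{\,y-\tau-n}+q^{\,y-y_0}.$$
The last two terms are $e^{-\Omega(K)}$, whereas $\beta_-(y)\ge e^{-o(K)}$, uniformly in $y$. Therefore
$$\limsup_{K\to\infty}\;\max_{y\ge\delta K}\frac{q^{\theta(y)}}{\beta_-(y)}\le\frac1{1-\epsilon}.$$
Letting $\epsilon\downarrow0$ and taking logarithms completes the proof. ∎
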